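# Removing overfitting has a price: logarithmic in the entropy, square root in the number of steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Can overfitting be prevented, for a model of any size, with fewer examples than the exponential of the entropy of the data? For training on the sample itself, it cannot. We allow the sample to be used to build a synthetic training distribution, and determine what this freedom achieves.

For every algorithm and every model, a black-box procedure finds a training distribution on which the training risk and the test risk differ by $O(\sqrt{\ln(nL)/n})$. Here $n$ is the sample size and $L$ is the entropy of the data relative to a reference distribution, for example at most the number of bits in one example. A matching lower bound shows that the required data length is logarithmic in $L$.

Without a useful reference, we prove a no-free-lunch theorem. There is a learning problem that one fixed deterministic algorithm solves with $k$ statistical queries of constant tolerance, but that no method solves with $o(\sqrt k)$ examples. Thus the square-root barrier of adaptive data analysis needs neither an analyst who knows the distribution nor a cryptographic assumption. This answers a question of Elder (2016).

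## 1 Introduction

Most generalization bounds grow with the size of the model, so they say little about whether larger models will continue to succeed. Suzuki and Wang (2025) proposed bounds that depend only on the data distribution. For algorithms that see the training set through its histogram, they bound the generalization gap by Rényi entropy.

Their sufficient data length is exponential in the entropy. For images or documents, this exceeds any available data set. The analysis cannot remove this dependence, because an unrestricted model can memorize every example that it is given.

However, an algorithm that accepts a histogram need not be given the empirical one. It can be trained on augmented, reweighted or generated data. This raises a broader question: **if the real examples may be used in any way, how many are needed to keep an arbitrary model from overfitting?**

Our contributions are as follows.

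1. We give a model-independent, two-sided gap bound that is logarithmic in the relative entropy $L$. It holds for every deterministic or stochastic algorithm (Theorem 1).
2. We show that its rate is optimal in both $n$ and $L$, with the gap measured between the square roots of the risks. On a finite space $\mathcal Z$, the worst-case data length at small constant accuracy is $\Theta(\ln\ln|\mathcal Z|)$ (Theorem 2).
3. We show that protecting all $k$ steps of a fixed, publicly known algorithm can require $\Omega(\sqrt k)$ examples, whatever is done with them. This holds even for distributions on $O(\sqrt k)$ points, and it is optimal up to logarithmic factors (Theorem 3 and Corollary 4).

## 2 Related work

Gastpar et al. (2023, 2024) and Feldman et al. (2026a) ask when the test risk of an algorithm can be estimated from its training sample. Feldman et al. (2026b) show that even this weaker goal can require $\Omega(\sqrt{|\mathcal Z|})$ examples. In these works the algorithm is run on the sample itself.

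Correcting a distribution whenever it fails a test is a known technique. It appears in the regularity lemma of Trevisan et al. (2009) and in private multiplicative weights (Hardt and Rothblum, 2010). Outcome indistinguishability (Dwork et al., 2021) allows the tests to depend on the object being built. At constant accuracy the multiplicative construction takes $O(L)$ rounds, so the general theory of adaptive data analysis gives a data length of $\tilde O(\sqrt L)$ (Dwork et al., 2015; Bassily et al., 2016). We reduce this to $O(\ln L)$ for one algorithm. Union bounds over transcripts are also known (Blum and Hardt, 2015). Our observation is that only one transcript needs to be considered.

Hardt and Ullman (2014) and Steinke and Ullman (2015) proved lower bounds for adaptive queries, the latter of order $\sqrt k$. Their analyst holds secret information about the distribution. Elder (2016) asked whether $O(\ln k)$ examples suffice when the analyst knows only a public prior, and obtained a lower bound for mechanisms based on the posterior mean. Nissim et al. (2023) proved hardness for efficient mechanisms under public-key assumptions. They also showed that, for such an analyst, attacks of the previously known form would imply key agreement.

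Theorem 3 is unconditional and covers all mechanisms. Its proof borrows two ideas from fingerprinting: a correlation identity (see Bun et al., 2017) and the removal of examples with large scores (Steinke and Ullman, 2015). The new ingredients are a removal rule that uses no secret and a distribution that has this rule built into it.

**Organization.** Section 3 fixes the setting, Section 4 gives the upper bound, and Section 5 gives the no-free-lunch theorems. Section 6 discusses limitations. The proofs are in the appendices.

## 3 Preliminaries

**Notation.** The data space $\mathcal Z$ is at most countable, and $\Delta(\mathcal Z)$ is the set of distributions on it. The sample is $\mathbf Z\sim Q^n$, and $Q_n$ is its empirical distribution. Logarithms are natural.

### 3.1 Risk and the Gap Relative to a Training Distribution

A model is any set $\mathcal H$ with a loss $\ell:\mathcal H\times\mathc Z\to[0,1]$. For $P\in\Delta(\mathcal Z)$, define
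$$
\mathrm{Risk}_P(h)=\mathbb E_{Z\sim P}\,\ell(h,Z),\qquad
\mathrm{Gap}_{Q,P}(h)=\mathrm{Risk}_Q(h)-\mathrm{Risk}_P(h).
$$
The choice $P=Q_n$ gives the usual generalization gap. We also use
$$
\mathrm{RootGap}_{Q,P}(h)=\Bigl|\sqrt{\mathrm{Risk}_Q(h)}-\sqrt{\mathrm{Risk}_P(h)}\Bigr|.
$$
If $\mathrm{RootGap}\le B$, then $|\mathrm{Gap}|\le 2B\sqrt{\mathrm{Risk}_P(h)}+B^2$. This gives a fast rate when the training risk is small.

### 3.2 Histogram Algorithms and Preprocessors

**Definition 1.** A *histogram algorithm* $\mathfrak A$ maps a distribution $P\in\Delta(\mathcal Z)$ and a random seed from a countable set to a hypothesis. A *preprocessor* is a randomized map from $\mathcal Z^n$ to $\Delta(\mathcal Z)$. It may depend on $\mathfrak A$, but not on $Q$.

**Example 1.** Minimization of $\mathrm{Risk}_P$ and gradient descent on $\mathrm{Risk}_P$ are histogram algorithms. So is stochastic gradient descent with draws from $P$. A whole pipeline, including architecture search and early stopping, counts as one algorithm.

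**Remark 1 (Why preprocessing is needed).** Let hypotheses be subsets of $\mathcal Z$, with $\ell(h,z)=\mathbb 1(z\in h)$. Let $\mathfrak A$ return the complement of the support of its input. If $Q$ is uniform on $N$ points, training on $Q_n$ gives a gap of at least $1-n/N$.

### 3.3 Entropy Relative to a Reference

Fix a reference distribution $P_0$, such as a code or a generative model fitted on separate data. Put
$$
L=D(Q\|P_0)=\sum_zQ(z)\ln\frac{Q(z)}{P_0(z)}\ \le\ \mathbb E_Q\ln\frac1{P_0(Z)}.
$$
Thus $L$ is at most the expected code length of one example. For uniform $P_0$, it is at most $\ln|\mathcal Z|$.

**Remark 2 (Relation to Rényi entropy).** Suppose $Q$ is non-increasing on $\{0,1,2,\dots\}$, and take
$$
P_0(j)=\frac1{(j+1)(j+2)}. \tag{1}
$$
Since $Q(j)\le1/(j+1)$, we have $\ln(1/P_0(j))\le2\ln(1/Q(j))+\ln2$. Hence $L\le H_1(Q)+\ln2\le H_\alpha(Q)+\ln 2$ for every Rényi order $\alpha\in[0,1]$.

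## 4 Generalization Gap Bound Logarithmic in the Entropy

### 4.1 Main Theorem: A Gap Bound for the Corrected Training Distribution

Let $\mathcal C\subset\Delta(\mathcal Z)$ be convex and closed in total variation. It records properties that the synthetic data must have, and it may be all of $\Delta(\mathcal Z)$. Write
$$
\Pi(P)=\arg\min_{R\in\mathcal C}D(R\|P),\qquad
\theta(p)=\arcsin\sqrt p,\qquad
\gamma_t=\sqrt{\frac{\ln(2t(t+1)/\delta)}n}.
$$

**Correction procedure.** Set $P_1=\Pi(P_0)$. For $t=1,2,\dots$, do the following.

1. Run $\mathfrak A$ on $P_t$ with a fresh seed to obtain $h_t$. Put $p_t=\mathrm{Risk}_{P_t}(h_t)$ and $\hat q_t=\mathrm{Risk}_{Q_n}(h_t)$.
2. If $|\theta(\hat q_t)-\theta(p_t)|\le2\gamma_t$, return $(P_t,h_t)$.
3. Otherwise, define $p'_t$ by $\theta(p'_t)=\theta(p_t)+\gamma_t\,\mathrm{sign}(\hat q_t-p_t)$. Set $P_{t+1}=\Pi(\tilde P_t)$, where

$$
\tilde P_t(z)=P_t(z)\left[\ell(h_t,z)\frac{p'_t}{p_t}+(1-\ell(h_t,z))\frac{1-p'_t}{1-p_t}\right]. \tag{2}
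$$

An undefined step counts as a failure.

**Theorem 1 (Gap bound logarithmic in the entropy).** Fix any model, loss, histogram algorithm, reference $P_0$ and set $\mathcal C$ before the sample is drawn. Let $\delta\in(0,1)$, and let $Q\in\mathcal C$ satisfy $D(Q\|P_0)\le L<\infty$. With probability at least $1-\delta$, the procedure returns a pair $(P,h)$ within $nL+1$ rounds, and
$$
\max\bigl\{|\mathrm{Gap}_{Q,P}(h)|,\ \mathrm{RootGap}_{Q,P}(h)\bigr\}
\le B(L):=3\sqrt{\frac{\ln\bigl(2(nL+2)^2/\delta\bigr)}n}.
$$
On the same event, $P\in\mathcal C$ and $D(Q\|P)\le D(Q\|P_0)$.

**Remark 3 (Theorem 1 is model-independent).** No capacity, continuity or stability assumption is made. The procedure does not need to know $L$.

**Remark 4 (The bound is not vacuous).** Suppose each example occupies one megabyte and $P_0$ is uniform. With $n=10^6$ and $\delta=0.01$, we have $B(L)<0.025$ for every $Q$.

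### 4.2 Data Length Required by the Procedure

**Corollary 1.** For $\varepsilon\in(0,1)$, we have $B(L)\le\varepsilon$ whenever
$$
n\ge\frac{36}{\varepsilon^2}\ln\frac{72(L+2)}{\varepsilon^2\delta}.
$$

### 4.3 Can a larger model hurt after the correction?

A small gap is useful only if the training distribution retains what we want to learn. The set $\mathcal C$ enforces this.

**Corollary 2.** Let $\mathcal F$ be a finite subset of an arbitrary model $\mathcal H$, and put $\beta=\sqrt{\ln(2|\mathcal F|/\delta)/(2n)}$. Suppose $\mathfrak A$ minimizes $\mathrm{Risk}_P$ over all of $\mathcal H$ to within $\eta$. Using $2n$ examples, one obtains with probability at least $1-2\delta$ the conclusions of Theorem 1 together with
$$
\mathrm{Risk}_Q(h)\le\min_{f\in\mathcal F}\mathrm{Risk}_Q(f)+2\beta+\eta+B(L).
$$

This guarantee is unchanged when $\mathcal H$ is enlarged, however the algorithm breaks ties.

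### 4.4 Bounds for Particular Distributions

Infinite entropy can be handled by truncation.

**Corollary 3.** Let $\mathcal C=\Delta(\mathcal Z)$, and suppose $Q\{z:\ln(1/P_0(z))>\Lambda\}\le\delta/n$. With probability at least $1-2\delta$, the procedure returns a pair with $|\mathrm{Gap}_{Q,P}(h)|\le B(\Lambda)+\delta/n$.

By Markov's inequality, $\Lambda$ can be taken polynomial in $n/\delta$ whenever the code length has a finite moment of some positive order.

**Table 1.** Main terms at fixed confidence. The last two rows assume a known numbering and use the reference (1). Their constants depend on $Q$.

| Distribution | Training on $Q_n$ (Suzuki and Wang, 2025) | After correction |
|---|---|---|
| Finite $\mathcal Z$ | $\sqrt{\lvert\mathcal Z\rvert\ln n/n}$ | $\sqrt{\ln(n\ln\lvert\mathcal Z\rvert)/n}$ |
| $Q(j)\le C(j+1)^{-s}$, $s>1$ | $n^{-(s-1)/(2s)}\ln n$ | $\sqrt{\ln n/n}$ |
| $Q(j)\propto1/((j+2)\ln^2(j+2))$ | vacuous | $\sqrt{\ln n/n}$ |

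## 5 No-free-lunch Theorems for Arbitrary Uses of the Data

### 5.1 The Logarithm of the Entropy Is Necessary

**Theorem 2 (Tightness of Theorem 1).** For every $n\ge1$ and $L\ge2$, there exist a finite space, a reference $P_0$, a deterministic histogram algorithm $\mathfrak A$ with a 0-1 loss, and a prior on $\{Q:D(Q\|P_0)\le L\}$ with the following property. For every preprocessor $P=P(\mathbf Z)$, with probability at least $0.98$,
$$
\mathrm{RootGap}_{Q,P}(\mathfrak A(P))\ge\frac1{32}\sqrt{\min\Bigl\{1,\frac{\ln(nL)}n\Bigr\}}.
$$
If $\ln(nL)\ge4n$, then $|\mathcal Z|\le 9^L$, and on the same event $|\mathrm{Gap}_{Q,P}(\mathfrak A(P))|\ge1/20$.

### 5.2 The Square Root of the Number of Steps Is Necessary

When no useful reference is available, one may hope to use the fact that training takes a limited number of steps. We formalize a step as a statistical query (Kearns, 1998), such as one coordinate of a bounded gradient.

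**Definition 2.** A *$k$-query algorithm* is a deterministic procedure that successively chooses functions $f_1,\dots,f_k:\mathcal Z\to[0,1]$. Each function is determined by the answers to the previous ones. An answer to $f_j$ is *$\tau$-accurate* if it is within $\tau$ of $\mathbb E_Qf_j$. A *mechanism* is a randomized map from the sample to a list of $k$ answers.

A mechanism may know the entire algorithm and choose all its answers at once. Every interactive mechanism is therefore included.

**Theorem 3 (No-free-lunch theorem for a known algorithm).** For every $n\ge1$, put $k=8\cdot10^6n^2$. There exist a finite space, a finite model $\mathcal H$ with a 0-1 loss, a family $\mathcal Q$ of distributions with a prior, and a $k$-query algorithm such that the following hold.

- (a) For every $Q\in\mathcal Q$ and every sequence of $1/200$-accurate answers, the algorithm returns some $h\in\mathcal H$ with $\mathrm{Risk}_Q(h)\le0.01$.
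- (b) Every randomized learner that maps $n$ examples to $\mathcal H$ has risk at least $0.99$, with probability at least $0.98$ under the prior.
- (c) Every mechanism with $n$ examples gives an answer that is not $1/200$-accurate, with probability at least $0.98$ under the prior.

**Remark 5 (Consequence for synthetic data).** Let $\mathfrak A_j(P)$ be the $j$-th query made when the answers are computed from $P$. Regard it as a hypothesis with loss $\ell(f,z)=f(z)$. By (c), no preprocessor with $n$ examples reliably makes the gaps of these $k$ algorithms small simultaneously.

**Remark 6 (Elder's question).** The prior is public, and the analyst has no information beyond the answers. Part (c) therefore rules out a data length of $O(\ln k)$ in Bayesian adaptive data analysis.

### 5.3 Small Rényi Entropy Alone Does Not Help

**Corollary 4.** There is a universal constant $C$ such that the following holds for every $n$. The constant-gap conclusion of Theorem 2, and Theorem 3(c), hold for priors on distributions supported on at most $Cn$ points. The thresholds become $1/40$ and $1/400$, and the probability becomes $0.9$. No bound on $D(Q\|P_0)$ is asserted.

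These distributions have $H_\alpha(Q)\le\ln n+\ln C$ for every $\alpha$. So if only the Rényi entropy is bounded, the exponential data length survives every form of preprocessing.

At constant accuracy, empirical answers need $O(e^{H_0(Q)})$ examples, and private answers need $\tilde O(\sqrt k)$ examples (Bassily et al., 2016). Hence the worst-case data length for a known $k$-query algorithm is $\tilde\Theta(\min\{e^{H_0(Q)},\sqrt k\})$.

## 6 Limitations, discussions, and future work

### 6.1 The procedure is not computationally efficient

It may retrain the model $nL+1$ times, and it evaluates risks and projections exactly. Also, its guarantee concerns the risk on the corrected distribution. It does not explain why networks trained on raw data generalize.

### 6.2 In what sense is Theorem 1 tight?

Theorem 2 matches the rate of the root gap for all $n$ and all $L\ge2$, at fixed confidence. For the additive gap, it matches only at constant accuracy. Its proof uses both signs of the gap, so it is not a lower bound for a one-sided guarantee.

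### 6.3 Many algorithms with a good reference

In Theorem 3, one example has length exponential in $k$. We do not know whether a data length polylogarithmic in $k$ and $L$ can protect $k$ known algorithms at once. The proof of Theorem 1 does not extend, because the choice of which algorithm to correct would depend on the sample.

## 7 Contents in Appendix

Appendix A proves Theorem 1 and Corollaries 1–3. Appendix B proves Theorem 2. Appendix C proves Theorem 3 and Corollary 4.

## 8 Conclusion

A model-independent gap bound need not be exponential in the entropy. Given a reference distribution, a data length logarithmic in the relative entropy is necessary and sufficient to make the training risk of any one algorithm match its test risk. Without a reference, protecting every step costs the smaller of the support size and the square root of the number of steps, up to logarithmic factors. This remains true when the algorithm is fully known.

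## Appendix A. Proof of Theorem 1

### A.1 Proof idea

The update uses the sample only through one sign. If the true gap is large, this sign is determined by $Q$ with high probability. If the true gap is small, the procedure stops. It therefore follows a single path that does not depend on the sample, and we only need a union bound along that path.

### A.2 Three inequalities

Write $\mathrm{kl}(a\|b)$ for the divergence between Bernoulli distributions. Jensen's inequality and the bound $-\ln\cos x\ge x^2/2$ give
$$
\mathrm{kl}(a\|b)\ge-2\ln\Bigl(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Bigr)
=-2\ln\cos(\theta(a)-\theta(b))\ge(\theta(a)-\theta(b))^2. \tag{3}
$$

Let $\hat q$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $q$. Hoeffding (1963, Theorem 1) gives $\mathbb P(\hat q\ge a)\le e^{-n\,\mathrm{kl}(a\|q)}$ for $a>q$, and the corresponding bound for the lower tail. By (3), for $\gamma>0$,
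$$
\mathbb P\bigl(|\theta(\hat q)-\theta(q)|\ge\gamma\bigr)\le2e^{-n\gamma^2}. \tag{4}
$$

Finally, suppose $Q\in\mathcal C$ and $D(Q\|P)<\infty$. By Csiszár (1975, Theorems 2.1 and 2.2), $\Pi(P)$ exists, is unique, and satisfies
$$
D(Q\|\Pi(P))\le D(Q\|P). \tag{5}
$$

### A.3 Completion of the proof

Condition on all the seeds. Define an *ideal run* as follows. It starts at $\Pi(P_0)$ and uses $q_t=\mathrm{Risk}_Q(h_t)$ in place of $\hat q_t$. It stops at the first round $t^*$ with $|\theta(q_t)-\theta(p_t)|\le\gamma_t$. This run does not depend on the sample.

**The ideal run is short.** Consider a round $t<t^*$ with $D(Q\|P_t)<\infty$. Then $Q\ll P_t$ and $q_t\ne p_t$, so $p_t\in(0,1)$. The number $p'_t$ lies strictly between $p_t$ and $q_t$. The bracket in (2) has mean one under $P_t$, so $\tilde P_t$ is a distribution. By concavity of the logarithm,
$$
D(Q\|P_t)-D(Q\|\tilde P_t)\ge q_t\ln\frac{p'_t}{p_t}+(1-q_t)\ln\frac{1-p'_t}{1-p_t}.
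$$
The right side is affine in $q_t$, and its slope has the sign of $p'_t-p_t$. It is therefore at least its value at $q_t=p'_t$. That value is $\mathrm{kl}(p'_t\|p_t)\ge\gamma_t^2\ge1/n$.

By (5), the divergence starts at no more than $L$ and decreases by at least $1/n$ in each such round. Hence $t^*\le nL+1$.

**The actual run follows the ideal run.** By (4), with probability at least $1-\sum_t\delta/(t(t+1))=1-\delta$, every hypothesis of the ideal run satisfies
$$
|\theta(\hat q_t)-\theta(q_t)|<\gamma_t.
$$
Work on this event. Suppose both runs have reached the same $P_t$ and the actual run does not stop. Then $|\theta(q_t)-\theta(p_t)|>\gamma_t$, and $q_t-p_t$ has the sign of $\hat q_t-p_t$. So $t<t^*$, and the two runs make the same update.

By induction, the actual run stops at some $t\le t^*$. At that round,
$$
|\theta(q_t)-\theta(p_t)|\le3\gamma_t\le B(L).
$$
The functions $\sin$ and $\sin^2$ are 1-Lipschitz, which gives both gap bounds. The remaining claims hold at every point of the ideal run. ∎

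### A.4 Proofs of the corollaries

**Corollary 1.** Use $nL+2\le n(L+2)$ and $\ln n\le n\varepsilon^2/36+\ln(36/\varepsilon^2)$. These give
$$
nB(L)^2\le\frac{n\varepsilon^2}2+18\ln\frac{72(L+2)}{\varepsilon^2\delta}\le n\varepsilon^2 .\qquad∎
$$

**Corollary 2.** Let $Q'_n$ be the empirical distribution of the first $n$ examples. Take
$$
\mathcal C=\{P:|\mathrm{Risk}_P(f)-\mathrm{Risk}_{Q'_n}(f)|\le\beta\text{ for all }f\in\mathcal F\}.
$$
By Hoeffding's inequality, $Q\in\mathcal C$ with probability at least $1-\delta$. Apply Theorem 1 to the other $n$ examples. For every $f\in\mathcal F$,
$$
\mathrm{Risk}_Q(h)-B(L)\le\mathrm{Risk}_P(h)\le\mathrm{Risk}_P(f)+\eta\le\mathrm{Risk}_Q(f)+2\beta+\eta.\qquad∎
$$

**Corollary 3.** Let $Q'$ be $Q$ conditioned on $\ln(1/P_0(z))\le\Lambda$. Then $D(Q'\|P_0)\le\Lambda$. The total variation distance between $Q$ and $Q'$ is at most $\delta/n$. Hence the risks differ by at most $\delta/n$, and the laws of the samples differ by at most $\delta$. Apply Theorem 1 to $Q'$. ∎

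## Appendix B. Proof of Theorem 2

### B.1 The distributions

Put
$$
x=nL,\qquad \rho=\min\Bigl\{\frac12,\frac{\ln x}{8n}\Bigr\},\qquad K=\lfloor L/\rho\rfloor,\qquad \mathcal Z=\{0,1,*\}^K.
$$
For $b\in\{0,1\}^K$, let $Q_b$ have independent coordinates, with $z_j=b_j$ with probability $\rho$ and $z_j=*$ otherwise. The prior on $b$ is uniform, and $P_0$ is the average of the $Q_b$. Then $D(Q_b\|P_0)=K\rho\ln2\le L$.

### B.2 An algorithm whose gap is large unless $b$ is recovered

Hypotheses are subsets of $\mathcal Z$, with $\ell(h,z)=\mathbb 1(z\in h)$. Given $P$, let $c_j\in\{0,1\}$ maximize $P(z_j=c_j)$, with ties resolved as $0$. Put
$$
E_j=\{z:z_i=1-c_i\text{ for some }i\le j\}.
$$
If $c$ and $b$ agree in the first $j$ places, then $Q_b(E_j)=0$. Otherwise $Q_b(E_j)\ge\rho$.

The algorithm uses the first applicable rule below.

1. If $P(z_j\ne*)>1.2\rho$ for some $j$, it returns $\{z:z_j\ne*\}$ for the first such $j$. The test risk is exactly $\rho$.
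2. If $P(E_K)>0.1\rho$, it returns the first $E_j$ with $P(E_j)>0.1\rho$. Since rule 1 does not apply, $P(z_j=1-c_j)\le0.6\rho$. So the training risk lies in $(0.1\rho,0.7\rho]$, while the test risk lies in $\{0\}\cup[\rho,1]$.
3. Otherwise it returns $E_K$. The training risk is at most $0.1\rho$, and the test risk is at least $\rho$ unless $c=b$.

In every case, $c\ne b$ implies
$$
\mathrm{RootGap}\ge(\sqrt{1.2}-1)\sqrt\rho,\qquad|\mathrm{Gap}|\ge\rho/10.
$$
Since $\rho\ge\frac18\min\{1,\ln x/n\}$, this gives the stated root gap. If $\ln x\ge4n$, then $\rho=1/2$, so $K\le2L$ and $|\mathrm{Gap}|\ge1/20$.

### B.3 The vector $b$ cannot be recovered

Let $U$ be the number of coordinates that equal $*$ in all $n$ examples. It is binomial with parameters $K$ and $(1-\rho)^n$. Given the sample, the corresponding bits of $b$ are independent and uniform. Therefore
$$
\mathbb P(c=b)\le\mathbb E\,2^{-U}\le\exp\bigl(-K(1-\rho)^n/2\bigr).
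$$
We have $K\ge L/(2\rho)\ge4x/\ln x$ and $(1-\rho)^n\ge e^{-2\rho n}\ge x^{-1/4}$. Also, $x^{3/4}/\ln x\ge3e/4$ for $x>1$. Thus $\mathbb P(c=b)\le e^{-3e/2}<0.02$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Proof idea

A hypothesis is a path through a tree of biased coins. At each node it guesses the sign of the bias, and it predicts the running score that a data point obtains from these guesses. A data point whose score strays far from the prediction has blank entries at all later nodes.

Accurate queries keep the prediction close to the scores of the population. A learner's own examples, however, score slightly more than its posterior predicts. They can absorb a total surplus of only $O(n\sqrt T)$ before going blank, whereas a successful path of length $T$ creates a surplus of order $T$.

### C.2 The learning problem

Put $T=(2000n)^2$, $m=10\sqrt T$ and $w=2m+2$, so that $k=2T$.

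A *path* is a sequence $h=((a_1,b_1),\dots,(a_T,b_T))$ with $a_t,b_t\in\{-1,1\}$. Its $t$-th *node* $v_t$ is its prefix of length $t-1$. Let $V$ be the set of all nodes, and let $\mathcal Z=\{-1,0,1\}^V$. Define
$$
r_t(z)=\sum_{u\le t}(a_uz_{v_u}-b_u),\qquad r_0(z)=0.
$$
Call $z$ *active* at $v_t$ if $|r_u(z)|\le w$ for all $u<t$. This depends only on $v_t$ and on the entries of $z$ at its proper prefixes.

The model and the loss are
$$
\mathcal H=\Bigl\{h:\sum_{t\le T}b_t\ge T/20\Bigr\},\qquad
\ell(h,z)=\mathbb 1\Bigl(\max_{t\le T}|r_t(z)|>w\Bigr).
$$

For $p\in[-1,1]^V$, the distribution $Q_p$ generates the entries of $z$ in order of depth. If $z$ is active at $v$, then $z_v$ is a fresh random sign with mean $p_v$. Otherwise $z_v=0$.

Call $p$ *good* if $\sum_t|p_{v_t}|\ge T/12$ on every path. Suppose the $p_v$ are independent and uniform on $[-1,1]$. The volume of a simplex and a union bound give
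$$
\mathbb P(p\text{ is not good})\le4^T\frac{(T/12)^T}{T!}\le(e/3)^T<0.01. \tag{6}
$$
Let $\mathcal Q=\{Q_p:p\text{ is good}\}$. The prior is the uniform law of $p$ conditioned on being good.

For fixed $p$ and $h$, define
$$
d_t=\sum_{u\le t}(a_up_{v_u}-b_u).
$$

**Lemma 1.** For every $p$ and every path $h$, there is a set $G$ with $Q_p(G)\ge0.99$ such that every $z\in G$ has the following properties.

- (i) If $|d_u|\le m+2$ for all $u\le t$, then $|r_u(z)-d_u|\le m$ and $|r_u(z)|\le w$ for all $u\le t$.
- (ii) If $\max_t|d_t|>w+m$, then $\ell(h,z)=1$.

*Proof.* Under $Q_p$, the process
$$
M_t=\sum_{u\le t}\mathbb 1(z\text{ is active at }v_u)\,a_u(z_{v_u}-p_{v_u})
$$
is a martingale with $\mathbb EM_T^2\le T$. Let $G=\{\max_t|M_t|\le m\}$. The maximal inequality gives $Q_p(G)\ge1-T/m^2=0.99$.

If $z$ is active at $v_t$, then $r_t(z)=d_t+M_t$. Part (i) follows by induction, since $(m+2)+m=w$. For (ii), a point of $G$ with zero loss is active throughout, which forces $|d_t|\le w+m$ for all $t$. ∎

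### C.3 Accurate queries solve the problem

We use queries with values in $[-1,1]$ and tolerance $1/100$. After rescaling, these are queries in $[0,1]$ with tolerance $1/200$. Set $\mathrm{sign}(0)=1$.

At step $t$, the algorithm makes two queries.

1. It asks for the mean of $z_{v_t}$, and takes $a_t$ to be the sign of the answer.
2. It asks for the mean of $\mathrm{sign}(r_{t-1}(z))$, and takes $b_t$ to be the sign of the answer.

Fix a good $p$ and any sequence of accurate answers, and let $h$ be the resulting path.

**The risk is small.** We show by induction that $|d_t|\le m+2$. If $|d_{t-1}|\le m$, this holds because each increment has size at most 2.

If $d_{t-1}>m$, then $r_{t-1}>0$ on $G$ by Lemma 1(i). The second query then has mean at least $0.98$, so $b_t=1$. Hence $d_t-d_{t-1}\in[-2,0]$, as required. The case $d_{t-1}<-m$ is symmetric.

By Lemma 1(i), all points of $G$ stay active and have zero loss. So $\mathrm{Risk}_{Q_p}(h)\le0.01$.

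**The path belongs to the model.** The first query has mean $p_{v_t}\,Q_p(z\text{ is active at }v_t)$, and the second factor is at least $0.99$. Thus $a_t$ can have the wrong sign only if $|p_{v_t}|\le1/99$. It follows that $a_tp_{v_t}\ge|p_{v_t}|-2/99$, and
$$
\sum_tb_t=\sum_ta_tp_{v_t}-d_T\ge\frac T{12}-\frac{2T}{99}-m-2\ge\frac T{20}.
$$
The last step uses $\sqrt T\ge2000$. This proves (a).

### C.4 No learner solves it with $n$ examples

First let the $p_v$ be independent and uniform, without conditioning. Fix the sample $z^1,\dots,z^n$ and the learner's randomness. These determine its output $h\in\mathcal H$.

**The posterior.** Let $I_v$ be the set of indices of the examples that are active at $v$. Activity is determined by the examples and does not involve $p$. The likelihood is therefore
$$
\prod_{v\in V}\ \prod_{i\in I_v}\frac{1+p_vz^i_v}2.
$$
So the $p_v$ are independent under the posterior, and each $(1+p_v)/2$ has a beta distribution. The posterior mean of $p_v$ is $\mu_v=\sum_{i\in I_v}z^i_v/(|I_v|+2)$. Equivalently,
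$$
\sum_{i\in I_v}(z^i_v-\mu_v)=2\mu_v. \tag{7}
$$
This identity holds at every node, so it holds along the chosen path, however that path was selected.

**The path must disagree with the posterior.** Put
$$
\bar d_t=\sum_{u\le t}(a_u\mu_{v_u}-b_u),\qquad R=\max_t|\bar d_t|.
$$
We claim that $R>w+2m$. Suppose instead that $R\le w+2m=4m+2$.

Let $t_i$ be the last $t\le T$ for which $z^i$ is active at $v_t$. Then $|r_{t_i-1}(z^i)|\le w$, so $|r_{t_i}(z^i)|\le w+2$. Hence
$$
\sum_{t\le t_i}a_t(z^i_{v_t}-\mu_{v_t})=r_{t_i}(z^i)-\bar d_{t_i}\le w+2+R\le6m+6.
$$
Example $i$ is active at $v_t$ exactly when $t\le t_i$. Summing over $i$ and using (7) gives
$$
n(6m+6)\ \ge\ 2\sum_ta_t\mu_{v_t}\ =\ 2\bar d_T+2\sum_tb_t\ \ge\ \frac T{10}-2R.
$$
Therefore
$$
\frac T{10}\le(n+2)(6m+6)\le3n\cdot61\sqrt T=\frac{183}{2000}\,T.
$$
This is false, and the claim follows.

**The path therefore disagrees with the truth.** Under the posterior,
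$$
d_t-\bar d_t=\sum_{u\le t}a_u(p_{v_u}-\mu_{v_u})
$$
is a sum of independent centered terms, each of variance at most 1. By Kolmogorov's inequality, $\max_t|d_t-\bar d_t|\le m$ with probability at least $0.99$. On that event $\max_t|d_t|>w+m$, and Lemma 1(ii) gives $\mathrm{Risk}_{Q_p}(h)\ge0.99$.

By (6), conditioning on good $p$ raises the exceptional probability to at most $0.01/0.99<0.02$. This proves (b).

For (c), combine the mechanism with the query algorithm to obtain a learner, replacing any output outside $\mathcal H$ by a fixed element of $\mathcal H$. If all answers are accurate, (a) gives risk at most $0.01$. By (b), this has probability at most $0.02$. ∎

### C.5 Proof of Corollary 4

Use either the prior of Theorem 3, or that of Theorem 2 with $L=e^{4n}$. Draw $Q$ from it, draw $X_1,\dots,X_N$ independently from $Q$, and let $Q'$ be their empirical distribution. The law of $Q'$ is the new prior.

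A sample of size $n$ from $Q'$ is obtained by choosing $n$ independent uniform indices. It reveals at most $n$ of the $X_i$, so it can be simulated from $n$ examples of $Q$ and independent randomness. The original lower bounds therefore still apply when errors are measured against $Q$.

Condition on $Q$, the indices, the sample, and the randomness of the preprocessor or mechanism. This fixes the $J$ functions whose means are at issue, where $J=1$ or $J=k$. The unrevealed $X_i$ remain independent draws from $Q$. By Hoeffding's inequality, with probability at least $0.99$, all these functions $f$ satisfy
$$
|\mathbb E_{Q'}f-\mathbb E_Qf|\le\frac nN+\sqrt{\frac{\ln(200J)}{2N}}.
$$
Since $J\le8\cdot10^6n^2$, the right side is at most $1/400$ when $N=Cn$ for a sufficiently large universal integer $C$. The triangle inequality gives the stated thresholds, with probability at least $0.97$. ∎
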